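# Conditionally Gaussian Fluctuations of Eigenvectors in Spectral Clustering with General Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error rate of spectral clustering is determined by the law of the entries of a few eigenvectors of a kernel matrix. Lebeau, Chatelain and Couillet showed that this law is asymptotically Gaussian for the Gram kernel with rotationally invariant noise. We find it for the spiked eigenvectors of a general kernel evaluated on independent samples, under a moment bound on the rows of the matrix and no invariance assumption. The entries are asymptotically independent, and each is Gaussian *given its own sample*. The conditional mean solves an eigenvalue equation for the integral operator of the kernel, and the conditional variance is a sum over resolvent entries. The result applies to banded and punctured Gram kernels. It gives closed forms for log-concave noise, with a necessary and sufficient condition for Gaussian fluctuations, and for sparsified and quantized kernels.

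**Index Terms.** Spectral clustering, kernel matrix, spike eigenvector, conditional central limit theorem, cavity method.

## I. Introduction

Spectral clustering assigns $n$ samples to classes by reading the entries of a few dominant eigenvectors of a similarity matrix [2]. Take two classes, $x_i=y_i\mu+w_i\in\mathbb R^p$ with labels $y_i=\pm1$. Estimate $y_i$ by the sign of $\hat v_i$, where $\hat v$ is the top eigenvector of $K=\frac1p[x_i^\top x_j]$. Suppose that the noise is standard Gaussian and $p/n\to c\in(0,\infty)$. Lebeau, Chatelain and Couillet [1, Thm. 2] proved that finitely many entries $\sqrt n\,\hat v_i$ are then asymptotically independent with laws $\mathcal N(\sqrt\zeta\,y_i,1-\zeta)$, where $\zeta$ is the limiting squared alignment of $\hat v$ with the labels. Their argument needs invariance under rotations that mix the samples. It no longer applies if $w_i$ is uniform on a convex body, if only a band of $K$ is stored, or if only the signs of its entries are kept.

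Random matrix theory describes the spectrum, the spikes and the alignments for many such models: Gram kernels [3], smooth kernels [4], punctured and banded kernels [5], [6], and nonlinear inner-product kernels [7]–[9]. Turning an alignment into an error rate requires the law of the entries [10]. For the banded model [6], this is left open in [1].

At constant signal-to-noise ratio, the closest results start from a matrix with independent entries. Projections of spiked eigenvectors are studied in [11]–[13], where non-universal limits appear for localized signals. Chen and Kunisky [14] prove entrywise universality, with rates, for spiked generalized Wigner matrices. Dependent noise [15] and nonlinear kernels [16] have been treated entrywise in strong-signal regimes. We know of no limit law for a general kernel when signal and noise have the same order.

We prove such a law. The argument has three steps: 1) an entry of the resolvent applied to a vector is a function of one sample plus a sum of terms, each centered with respect to one other sample; 2) Stein's method shows that this sum is conditionally Gaussian; 3) letting the spectral parameter approach the spike recovers the eigenvector. The cavity method is classical. Its combination with Stein's method, and normal approximation by changing one variable at a time, follow ideas of Chatterjee [17], [18].

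Section II states the result and Section III proves it. Section IV treats the three situations mentioned above.

## II. Model and Main Result

### A. Notations

We write $[n]=\{1,\dots,n\}$, $e_j$ for the canonical basis vectors and $x_S=(x_i)_{i\in S}$. The symbol $\mathbb E_j$ denotes integration over $x_j$ alone. Covariances are bilinear, without conjugation. The variables or vectors $Z,Z_i$ are standard Gaussian, independent of each other and of the samples.

For random variables, $Y=O(\epsilon_n)$ means that $\|Y\|_{L^q}\le C_q\epsilon_n$ for every $q<\infty$ and large $n$, uniformly in the sample indices. Likewise $Y=o(1)$ means that all these norms tend to $0$ uniformly. These symbols multiply as usual and are preserved by conditional expectations. An $O(1)$ quantity that tends to $0$ in probability, uniformly in the indices, is $o(1)$. For vectors they are meant entrywise. Plain convergence to $0$ in probability is written $o_P(1)$.

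We write $U_i\approx U_i'$ if, for every fixed $d$,
$$\sup_{I,\Psi}\big|\mathbb E\Psi(x_I,U_I)-\mathbb E\Psi(x_I,U'_I)\big|\to0 .$$
The supremum is over $I\subset[n]$ of size $d$ and measurable $\Psi$ that are bounded by $1$ and $1$-Lipschitz in the second argument.

### B. Kernel Matrix Model

Let $x_1,\dots,x_n$ be independent, with values in arbitrary measurable spaces. Consider the real symmetric matrix
$$K_{ij}=\kappa_{ij}(x_i,x_j).$$
The laws and the functions $\kappa_{ij}$ may depend on $n$ and on the indices. Let $b_i$ be the $i$-th column of $K$ with its $i$-th entry set to $0$.

**Assumption 1.** $K_{ii}=O(1)$ and, for every $q\ge2$,
$$\sup_{\|a\|=1}\big(\mathbb E_i|\sqrt n\,a^\top b_i|^q\big)^{1/q}=O(1).$$

By conditioning and the Cauchy–Schwarz inequality, for a random $a\in\mathbb C^n$,
$$a\text{ does not depend on }x_i,\quad \|a\|=O(\epsilon_n)\quad\Longrightarrow\quad b_i^\top a=O(\epsilon_n/\sqrt n),\tag{1}$$
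and similarly with $o$. In particular $K_{ij}=O(n^{-1/2})$ for $i\ne j$, and $\|b_i\|=O(1)$. The assumption is stable under sums. It holds for all the kernels of Section IV, and for any kernel with diagonal entries $O(1)$ and off-diagonal entries $O(1/n)$.

A vector $h$ is *local* if each $h_j$ is a function of $x_j$ and $h_j=O(1)$. The integral operator of the kernel is
$$[\mathcal Kh]_i=\mathbb E[b_i^\top h\mid x_i]=\sum_{j\ne i}\mathbb E_j[K_{ij}h_j].$$
By (1) it maps local vectors to local vectors. It is symmetric for $\langle h,h'\rangle=\frac1n\mathbb E[h^\top\bar h']$.

### C. Spiked Eigenvalues

We study isolated eigenvalues whose eigenvectors carry information.

**Assumption 2.** There are distinct reals $\xi_1,\dots,\xi_r$, constants $\delta,\omega_1,\dots,\omega_r>0$ and real local vectors $h_1,\dots,h_r$ with the following properties. With probability tending to $1$, $K$ has exactly one eigenvalue $\lambda_k$ in $[\xi_k-\delta,\xi_k+\delta]$, counted with multiplicity. If $\hat v_k$ is its unit eigenvector with $h_k^\top\hat v_k\ge0$, then
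$$\lambda_k\to\xi_k,\qquad (h_k^\top\hat v_k)^2/n\to\omega_k\qquad\text{in probability}.$$

For the model of [1], this is the known result recalled in [1, Thm. 1], with $h_k$ equal to $\sqrt n$ times the $k$-th signal vector.

Fix a smooth function $\chi_k$ supported in $[\xi_k-\delta,\xi_k+\delta]$ and equal to $1$ on $[\xi_k-\delta/2,\xi_k+\delta/2]$. The *reduced resolvent* $R_k$ is the function $t\mapsto(1-\chi_k(t))/(\xi_k-t)$ applied to $K$. With probability tending to $1$, it vanishes on $\hat v_k$ and inverts $\xi_k-K$ on $\hat v_k^\perp$. Put $\rho_{k,i}=\mathbb E\big[[R_k]_{ii}\mid x_i\big]$.

### D. Fluctuations of the Entries of Spiked Eigenvectors

Let $U_i=\sqrt n\,([\hat v_1]_i,\dots,[\hat v_r]_i)^\top$ be the spectral embedding of the $i$-th sample.

**Theorem 1.** *Under Assumptions 1 and 2, there are real local vectors $\phi_1,\dots,\phi_r$ such that*
$$U_i\approx M_i+\Sigma_i^{1/2}Z_i,\tag{2}$$
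*where $M_i$ and $\Sigma_i$ are the following $O(1)$ functions of $x_i$:*
$$M_i=(\rho_{k,i}\phi_{k,i})_{k\le r},\qquad[\Sigma_i]_{kl}=\sum_{j\ne i}\operatorname{Cov}\big([R_k]_{ij}\phi_{k,j},\,[R_l]_{ij}\phi_{l,j}\,\big|\,x_i\big).$$
*These vectors satisfy the eigenvalue equation and normalization*
$$\phi_{k,i}=\sum_{j\ne i}\mathbb E_j[K_{ij}\,\rho_{k,j}\phi_{k,j}]+o(1),\qquad\frac1n\sum_i\mathbb E[M_iM_i^\top+\Sigma_i]\to I_r.\tag{3}$$
*Moreover, if the $\Psi_i$ are bounded by $1$ and $1$-Lipschitz in their second argument, then*
$$\frac1n\sum_i\Psi_i(x_i,U_i)=\frac1n\sum_i\mathbb E\Psi_i(x_i,M_i+\Sigma_i^{1/2}Z_i)+o_P(1).\tag{4}$$

Thus the other $n-1$ samples affect $U_i$ only through a Gaussian vector, whatever the kernel and the data. Any departure from Gaussianity comes from $x_i$ itself. Equation (4) gives the loss observed on a single dataset.

In fixed dimension, the spectrum of a kernel matrix approaches that of the integral operator [19]. In (3), the noise bulk reweights this operator by $\rho_k$, and it adds the fluctuation $\Sigma_i$.

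Theorem 1 concerns spikes. The Gaussian statement in [1] also includes uninformative eigenvectors below the threshold, and signal entries much larger than $n^{-1/2}$. We do not extend those two cases.

## III. Proof of Main Result

### A. Removing Samples

Fix $z\in\mathbb C\setminus\mathbb R$. Constants may depend on $z$ until Section III-D. For a set $S$ of bounded size, let $G^S$ be the inverse of $z-K$ restricted to the indices outside $S$, padded with zeros. It does not depend on $x_S$, and $\|G^S\|\le1/|\Im z|$. Write $G=G^\emptyset$, $G^j=G^{\{j\}}$ and $Sj=S\cup\{j\}$.

For $j\notin S$ let $\tilde e^S_j=e_j+G^{Sj}b_j$. Schur's formula gives, for every vector $a$,
$$\frac1{G^S_{jj}}=z-K_{jj}-b_j^\top G^{Sj}b_j,\qquad[G^Sa]_j=G^S_{jj}\,a^\top\tilde e^S_j,\qquad(G^S-G^{Sj})a=[G^Sa]_j\,\tilde e_j^S.\tag{5}$$
By (1), the entries of $G^{Sj}b_j$ are $O(n^{-1/2})$.

Call $a$ *$S$-local* if, for $j\notin S$, $a_j$ is an $O(1)$ function of $(x_S,x_j)$. Examples are local vectors and $\sqrt n\,b_i$ for $i\in S$. For such $a$, (1) and (5) give $[G^Sa]_j=O(1)$.

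For $i\in S$ and $j\notin S$, put
$$A^S_{ij}=b_i^\top\tilde e^S_j=K_{ij}+b_i^\top G^{Sj}b_j=O(n^{-1/2}),\qquad\text{so that}\quad[G^Sb_i]_j=G^S_{jj}A^S_{ij}.\tag{6}$$
Among the samples $x_S$, it depends only on $x_i$. For $i,j\in S$, possibly equal, and $l\notin S$,
$$b_j^\top(G^S-G^{Sl})b_i=[G^Sb_i]_l\,A^S_{jl}=O(1/n).\tag{7}$$

**Lemma 1.** *Let $a_0,\dots,a_d$ be $S$-local, and let $u_s=G^S(z_s)a_s$ with $z_s\notin\mathbb R$ fixed. Then $B=\frac1n\sum_{j\notin S}a_{0,j}\prod_{s=1}^du_{s,j}$ satisfies $B=\mathbb E[B\mid x_S]+O(n^{-1/2})$.*

*Proof.* For $l\notin S$, define $u_s^l$ and $B^l$ with $Sl$ in place of $S$. They do not depend on $x_l$. We claim that $B-B^l=O(1/n)$.

The term $j=l$ has this size. For $j\neq l$, we have $u_{s,j}=u^l_{s,j}+u_{s,l}[G^{Sl}(z_s)b_l]_j$, and the increment is $O(n^{-1/2})$. Expand the product. Terms with two or more increments contribute $O(1/n)$. The term with one increment, at position $s$, is
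$$\frac{u_{s,l}}n\,b_l^\top G^{Sl}(z_s)\tilde a,\qquad\tilde a_j=\mathbf 1_{j\notin Sl}\;a_{0,j}\prod_{s'\ne s}u^l_{s',j}.$$
It is $O(1/n)$ by (1), which proves the claim.

Now reveal the samples outside $S$ one at a time. The martingale increment of $B$ at step $l$ equals that of $B-B^l$, so it is $O(1/n)$. Burkholder's inequality concludes. ∎

Define $g_j=(z-K_{jj}-\mathbb E[b_j^\top G^jb_j\mid x_j])^{-1}$. The imaginary part of the denominator shows that $|g_j|\le1/|\Im z|$. Lemma 1 with $S=\{j\}$ and $a_0=a_1=\sqrt n\,b_j$, together with (7), gives for $j\notin S$
$$G^S_{jj}=g_j+O(n^{-1/2}),\qquad1/G^S_{jj}=1/g_j+O(n^{-1/2})=O(1).\tag{8}$$

### B. Decomposition of the Cavity Field

Fix a complex local vector $h$. Define the local vectors $\psi,m$ and, for $i\in S$, the cavity field $F_i^S=O(1)$ by
$$\psi_i=h_i+\mathbb E[b_i^\top G^ih\mid x_i],\qquad m_i=g_i\psi_i,\qquad F^S_i=h_i+b_i^\top G^Sh-\psi_i .$$
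For $j\notin S$, (5) and (8) give
$$F_i^S-F_i^{Sj}=A^S_{ij}[G^Sh]_j=O(n^{-1/2}),\qquad[G^Sh]_j=m_j+g_jF_j^{Sj}+O(n^{-1/2}).\tag{9}$$
Since $\mathbb E[F_j^{\{j\}}\mid x_j]=0$, it follows that $\mathbb E\big[[G^Sh]_j\mid x_j\big]=m_j+O(n^{-1/2})$. In $b_i^\top G^ih=\sum_{j\ne i}K_{ij}[G^ih]_j$, condition the $j$-th term on $(x_i,x_j)$. As $G^ih$ does not depend on $x_i$, we obtain
$$\psi=h+\mathcal Km+O(n^{-1/2}).\tag{10}$$

The next lemma is the key identity. For $i\in S$ and $j\notin S$, set
$$Y^S_{ij}=A^S_{ij}m_j-\mathbb E_j[A^S_{ij}m_j],\qquad\tau_{ij}=\mathbb E_j[K_{ij}m_j].$$
Both are $O(n^{-1/2})$, and $\tau_{ij}$ is a function of $x_i$.

**Lemma 2.** *We have $Y^S_{ij}=A^S_{ij}m_j-\tau_{ij}+O(1/n)$ and*
$$F^S_i=\sum_{j\notin S}Y^S_{ij}+O(n^{-1/2}).$$

*Proof.* Let $d_j=\mathbb E_j[m_jb_j]$. Its $l$-th entry is a function of $x_l$, its $j$-th entry is $0$, and $\sum_jd_j=\mathcal Km$. Applying Cauchy–Schwarz to $a^\top d_j$ and using Assumption 1 gives $\|d_j\|=O(n^{-1/2})$. Now
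$$\mathbb E_j[A^S_{ij}m_j]=\tau_{ij}+b_i^\top G^{Sj}d_j,$$
and the last term is $O(1/n)$ by (1). This is the first claim.

By (5) and (1),
$$b_i^\top(G^S-G^{Sj})d_j=A^S_{ij}\,G^S_{jj}\,b_j^\top G^{Sj}d_j=O(n^{-3/2}).$$
Sum over $j\notin S$. The finitely many missing $d_j$ have norm $O(n^{-1/2})$, so
$$\sum_{j\notin S}\mathbb E_j[A^S_{ij}m_j]=[\mathcal Km]_i+b_i^\top G^S\mathcal Km+O(n^{-1/2}).$$
On the other hand, by (6),
$$\sum_{j\notin S}A^S_{ij}m_j=\sum_{j\notin S}[G^Sb_i]_j\frac{m_j}{G^S_{jj}}=b_i^\top G^S\psi+O(n^{-1/2}).$$
The last step uses (1): the vector $(m_j/G^S_{jj}-\psi_j)_{j\notin S}$ does not depend on $x_i$, and has norm $O(1)$ by (8).

Subtract the two sums and insert (10). The error vector in (10) is local with norm $O(1)$, so (1) applies to it as well. The result is $b_i^\top G^Sh+h_i-\psi_i+O(n^{-1/2})$. ∎

### C. Gaussian Fluctuations of the Resolvent

Primes refer to a second pair $(z',h')$. Write $A_{ij}=A_{ij}^{\{i\}}$ and
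$$\Gamma_i=\sum_{j\ne i}\operatorname{Cov}(A_{ij}m_j,A'_{ij}m'_j\mid x_i).$$
By (6), (8) and $G_{ij}=G_{ii}[G^ib_i]_j$,
$$A_{ij}m_j=\psi_j[G^ib_i]_j+O(1/n),\qquad g_iA_{ij}m_j=G_{ij}\psi_j+O(1/n).\tag{11}$$

**Lemma 3.** *For $i,i'\in S$,*
$$B:=\sum_{j\notin S}Y^S_{ij}\big(F'^S_{i'}-F'^{Sj}_{i'}\big)=\mathbf 1_{i=i'}\,\Gamma_i+O(n^{-1/2}).$$

*Proof.* By (9) and (6), $B=b_{i'}^\top G'^Sa$ with $a_j=Y^S_{ij}[G'^Sh']_j/G'^S_{jj}$ for $j\notin S$. This vector has norm $O(1)$. If $i\ne i'$, it does not depend on $x_{i'}$, and (1) concludes.

Let $i=i'$. Put $P_j=\sqrt n(A_{ij}m_j-\tau_{ij})$ and $P'_j=\sqrt nA'_{ij}$. By (5), (7) and Lemma 2,
$$B=\frac1n\sum_{j\ne i}P_jP'_j[G'^ih']_j+O(n^{-1/2}).$$
Up to $O(n^{-1/2})$, we have $P_j=\psi_j[G^i\sqrt n\,b_i]_j-\sqrt n\,\tau_{ij}$ and $P_j'=[G'^i\sqrt n\,b_i]_j/g'_j$. Lemma 1 therefore lets us replace the sum by its expectation given $x_i$.

By (9), $[G'^ih']_j=m'_j+g'_jF'^J_j+O(n^{-1/2})$, where $J=\{i,j\}$. The terms with $m'_j$ give $\Gamma_i+O(n^{-1/2})$, because $\tau_{ij}=\mathbb E[A_{ij}m_j\mid x_i]+O(1/n)$. It remains to prove that
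$$\mathbb E[P_jP'_jF'^J_j\mid x_J]=O(n^{-1/2}).\tag{12}$$

For $l\notin J$, define $P_j^l,P_j'^l$ by using $G^{Jl},G'^{Jl}$ in $A_{ij},A'_{ij}$. They do not depend on $x_l$. By (7),
$$P_j-P^l_j=\sqrt n\,m_j[G^Jb_i]_lA^J_{jl}=O(n^{-1/2}),$$
and similarly for $P'_j$. Apply Lemma 2 to $F'^J_j$ and use $\mathbb E_lY'^J_{jl}=0$. Up to $O(n^{-1/2})$, the left side of (12) is the conditional expectation of
$$\sum_lY'^J_{jl}(P_jP'_j-P_j^lP_j'^l)=P'_j\sum_lY'^J_{jl}(P_j-P_j^l)+P_j\sum_lY'^J_{jl}(P'_j-P_j'^l)+O(n^{-1/2}).$$
The first sum on the right is $m_j\,b_i^\top G^Ja$ with $a_l=\sqrt n\,Y'^J_{jl}A^J_{jl}$. This vector has norm $O(1)$ and does not depend on $x_i$, so the sum is $O(n^{-1/2})$ by (1). The second sum has the same form. ∎

Now take pairs $(z_k,\tilde h_k)$, $k\le r$, and index the associated quantities by $k$. Define in $\mathbb R^r$
$$\tilde U_i=\big(\Re[G(z_k)\tilde h_k]_i\big)_k,\qquad\tilde M_i=(\Re m_{k,i})_k.$$
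Let $\tilde\Sigma_i$ be the sum over $j\ne i$ of the covariance matrices, given $x_i$, of the vectors $\big(\Re(G_{ij}(z_k)\psi_{k,j})\big)_k$.

**Lemma 4.** *For $I$ of bounded size and bounded $t_i\in\mathbb R^r$,*
$$\mathbb E\Big[e^{\mathrm i\sum_{i\in I}t_i^\top(\tilde U_i-\tilde M_i)}\,\Big|\,x_I\Big]=e^{-\sigma^2/2}+O(n^{-1/2}),\qquad\sigma^2=\sum_{i\in I}t_i^\top\tilde\Sigma_it_i .$$

*Proof.* By (9), we may replace the sum in the exponent by $\Xi=\sum_{i,k}t_{i,k}\Re(g_{k,i}F^I_{k,i})$. For $j\notin I$, define $\Xi^j$ with $F^{Ij}_{k,i}$, and $Y_j$ with $Y^I_{k,ij}$, in place of $F^I_{k,i}$. Then $\Xi^j$ does not depend on $x_j$, $\mathbb E_jY_j=0$, and both $Y_j$ and $\Xi-\Xi^j$ are $O(n^{-1/2})$.

Complex conjugation amounts to replacing $(z,h)$ by $(\bar z,\bar h)$. Hence Lemmas 2 and 3, bilinearity and (11) give
$$\Xi=\sum_jY_j+O(n^{-1/2}),\qquad\sum_jY_j(\Xi-\Xi^j)=\sigma^2+O(n^{-1/2}).$$
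Let $\varphi(s)=\mathbb E[e^{\mathrm is\Xi}\mid x_I]$. Uniformly in $s\in[0,1]$, a first-order Taylor expansion gives
$$\varphi'(s)=\mathrm i\sum_j\mathbb E\big[Y_j(e^{\mathrm is\Xi}-e^{\mathrm is\Xi^j})\mid x_I\big]+O(n^{-1/2})=-s\sigma^2\varphi(s)+O(n^{-1/2}).$$
Multiply by $e^{-(1-s^2)\sigma^2/2}\le1$ and integrate over $[0,1]$. ∎

### D. From the Resolvent to the Eigenvectors

By Assumption 2, there is an event $\Omega$ of probability tending to $1$ on which the $\lambda_k$ are isolated and the stated convergences hold at a deterministic rate. We drop the index $k$.

*A bound uniform near the spike.* We use the Helffer–Sjöstrand formula. Let
$$\tilde\chi(s+\mathrm it)=\big(\chi(s)+\mathrm it\chi'(s)-\tfrac{t^2}2\chi''(s)\big)\chi(\xi+t),\qquad d\varpi=-\tfrac1\pi\,\bar\partial\tilde\chi\,ds\,dt.$$
The density of $\varpi$ at $w$ is at most $C|\Im w|^2$ in modulus. It has compact support and vanishes for $|w-\xi|<\delta/2$. The Cauchy–Pompeiu formula $\tilde\chi(z)=\int(w-z)^{-1}d\varpi(w)$ and partial fractions give, for nonreal $z$ with $|z-\xi|\le\delta/4$,
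$$\chi(K)=\int G(w)\,d\varpi(w),\qquad R(z):=\int\frac{G(w)}{w-z}\,d\varpi(w)=G(z)-G(z)\chi(K).$$
Also $R(\xi)=R$.

By (1) and (5), the $L^q$ norms of $[G(w)h]_i$, $G_{ii}(w)$ and $\sqrt n\,G_{ij}(w)$, $i\neq j$, are at most $C_q|\Im w|^{-2}$ on the support of $\varpi$. These three quantities are therefore $O(1)$ when $G(w)$ is replaced by $\chi(K)$, $R(z)$ or $\partial_zR(z)$, uniformly in $|z-\xi|\le\delta/4$. On $\Omega$, for large $n$, we have $\chi(K)=\hat v\hat v^\top$. Hence
$$\mathbf 1_\Omega\sqrt n\,\hat v_i=O(1).\tag{13}$$

*Approaching the spike.* Take $z=\xi+\mathrm i\eta$ and $\tilde h=\mathrm i\eta h/\sqrt\omega$, with $0<\eta\le\delta/4$. Since $\|\eta G^i\|\le1$, the vector $\psi$ associated with $(z,\tilde h)$ is $O(1)$ uniformly in $\eta$.

On $\Omega$ we have $G(z)\chi(K)=\hat v\hat v^\top/(z-\lambda)$. For fixed $\eta$, the contribution of $\Omega^c$ to the three quantities above is $o(1)$, since they are $O(1)$ for $G(z)-R(z)$. Using (13), we get
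$$\begin{aligned}[G(z)\tilde h]_i&=\mathbf 1_\Omega\sqrt n\,\hat v_i+O(\eta)+o(1),\\ G_{ii}(z)&=R_{ii}+O(\eta)+o(1),\\ \sqrt n\,G_{ij}(z)&=\sqrt n\,R_{ij}+O(\eta)+o(1).\end{aligned}\tag{14}$$
Here the constants in $O(\eta)$ do not depend on $\eta$, and $o(1)$ refers to $n\to\infty$ at fixed $\eta$.

By a diagonal argument, choose $\eta=\eta_n\to0$ so slowly that the errors in (8), (10), (14) and Lemma 4 are all $o(1)$. Set $\phi=\Re\psi$. Then $g_i=\rho_i+o(1)$, and
$$\tilde U_i=\mathbf 1_\Omega U_i+o(1),\qquad\tilde M_i=M_i+o(1),\qquad\tilde\Sigma_i=\Sigma_i+o(1),$$
with all terms $O(1)$. The real part of (10) is the eigenvalue equation in (3).

By Lemma 4, the conditional characteristic functions of the two sides of (2), jointly over $I$, differ by $o(1)$. Add an independent $\mathcal N(0,\epsilon^2I)$ vector to both sides. This changes $\mathbb E\Psi$ by at most $C\epsilon$. By Fourier inversion, the supremum distance between the two conditional densities then tends to $0$ in mean. By tightness, so does their $L^1$ distance. Letting $\epsilon\to0$ proves (2).

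The pairs $(x_i,M_i+\Sigma_i^{1/2}Z_i)$ are independent. So (2) with $|I|=2$ shows that the difference of the two averages in (4) tends to $0$ in $L^2$. By (13) and truncation, (2) and (4) extend to fixed polynomials in $\mathbf 1_\Omega U_i$, and to their multiples by bounded weights. Since $\frac1n\sum_iU_iU_i^\top=I_r$ on $\Omega$, the normalization in (3) follows. Theorem 1 is proved. ∎

**Remark.** Any further estimate that is $o(1)$ at fixed $\eta$ can be included in the choice of $\eta_n$. Suppose that $g_i$ and $\Gamma_i$ are deterministic up to $o(1)$, for all fixed $z,z'$ and $h,h'\in\{h_1,\dots,h_r\}$. Then, by (11), so are $\rho_{k,i}$ and $\Sigma_i$. If the former are also independent of $i$ up to $o(1)$, so are the latter.

## IV. Applications

From now on $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and $p/n\to c\in(0,\infty)$.

### A. Masked Gram Kernels

Let $K_{ij}=T_{ij}\,x_i^\top x_j/p$, where $T$ is deterministic and symmetric with $|T_{ij}|\le1$. Assume that, uniformly over deterministic unit vectors $a$ and matrices $Q$ with $\|Q\|\le1$,
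$$a^\top x_i=O(1),\qquad\|X\|=O(\sqrt n),\qquad\tfrac1p\big(x_i^\top Qx_i-\mathbb E\,x_i^\top Qx_i\big)=o(1).\tag{15}$$

These conditions hold for isotropic log-concave vectors. The first is Borell's lemma. The second follows from $\mathbb P(\|X\|>Ct\sqrt n)\le e^{-t\sqrt n/C}$ for $t\ge1$ [20]. The third holds for projections by [21, Prop. 1.3], and every $0\preceq Q\preceq I$ is an average of projections. Hence (15) holds for finitely many log-concave classes with arbitrary means and covariances of bounded norm.

**Theorem 2.** *Under (15), Assumption 1 holds. If Assumption 2 also holds, then*
$$U_i\approx(\alpha_{k,i}^\top x_i)_{k\le r}+(\mathbb E\Sigma_i)^{1/2}Z_i,$$
*where the deterministic vectors $\alpha_{k,i}\in\mathbb R^p$ have bounded norm and satisfy, uniformly in $i$,*
$$\Big\|\alpha_{k,i}-\frac{\mathbb E\rho_{k,i}}p\sum_{j\ne i}T_{ij}\,\mathbb E[x_jx_j^\top]\,\alpha_{k,j}\Big\|\to0.$$
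*In particular, for Gaussian samples the $U_i$ are asymptotically independent and Gaussian, whatever the mask.*

*Proof.* Let $\tilde X$ have columns $\mathbf 1_{j\ne i}T_{ij}x_j$. It does not depend on $x_i$, and $b_i=\tilde X^\top x_i/p$. Assumption 1 follows from the first two conditions in (15). Next,
$$1/g_i=z-\tfrac1px_i^\top\big(T_{ii}I+\tfrac1p\mathbb E[\tilde XG^i\tilde X^\top]\big)x_i,\qquad\Gamma_i=\tfrac1px_i^\top\Big(\tfrac1p\sum_{j\ne i}\operatorname{Cov}(q_j,q'_j)\Big)x_i+o(1),\tag{16}$$
where $q_j=\psi_j\tilde XG^ie_j$ and we used (11).

For a unit vector $a$, the vector $\tilde X^\top a$ is local, so $a^\top q_j=\psi_j[G^i\tilde X^\top a]_j=O(1)$. Both matrices in (16) are thus deterministic with bounded norm. By (15) and the Remark, $\rho_{k,i}$ and $\Sigma_i$ equal their means up to $o(1)$.

Put $\alpha_{k,i}=\frac{\mathbb E\rho_{k,i}}p\sum_{j\ne i}T_{ij}\mathbb E[x_j\rho_{k,j}\phi_{k,j}]$. By (3), $\rho_{k,i}\phi_{k,i}=\alpha_{k,i}^\top x_i+o(1)$. Substituting this into the definition gives the stated equation, because $\|\mathbb E[x_jY]\|\le C\|Y\|_{L^2}$ for every scalar $Y$. ∎

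This answers the question in [1] for the spikes of the banded model [6], where $T_{ij}=\mathbf 1_{|i-j|<L}$.

For a circulant mask the parameters are explicit. Let $x_i\sim\mathcal N(y_i\mu,I)$ with $\|\mu\|$ bounded, and let Assumption 2 hold with $h_1=y$ and $\omega_1=\zeta$. The law of $(y_i\hat v_i)_i$ is invariant under cyclic shifts. So the first two moments of $\mathbf 1_\Omega y_iU_i$ tend to $\sqrt\zeta$ and $1$ for every $i$. The limit law is therefore $\mathcal N(\sqrt\zeta\,y_i,1-\zeta)$, exactly as in [1].

### B. Homogeneous Kernels

In the two remaining applications we also prove Assumption 2. We begin with a computation common to both. For $a_1>0$ and $\nu\ge a_1^2$, let
$$\Theta(g)=\frac1g+\frac{a_1^2g}{c-a_1g}+\frac{\nu-a_1^2}c\,g,\qquad\omega(\ell)=1-\frac c{\ell^2}-\frac{c(\nu-a_1^2)}{a_1^2(1+\ell)^2}.$$
Let $\pi_{a_1,\nu}$ be the law of [7] whose Stieltjes transform $g(z)=\int(z-t)^{-1}d\pi_{a_1,\nu}(t)$ solves $\Theta(g(z))=z$.

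On $(0,c/a_1)$, $\Theta$ is strictly convex and attains a minimum $E_+$ at some $g_*$. Its inverse on $(0,g_*)$ is analytic on $(E_+,\infty)$, singular at $E_+$, and equal to $g$ near infinity. So it coincides with $g$, and $E_+$ is the right edge of the law. For $\theta=a_1(1+\ell)/c$, direct computation gives $\omega(\ell)=-\Theta'(1/\theta)/\theta^2$.

**Lemma 5.** *Let Assumption 1 hold, and let the empirical spectral distribution of $K$ converge in probability to $\pi_{a_1,\nu}$. Suppose that real local vectors $h_1,\dots,h_{\bar r}$ and constants $\ell_1>\dots>\ell_{\bar r}>0$ satisfy:*

*(a) $\langle h_k,h_k\rangle\to1$ and $\mathcal Kh_k=\theta_kh_k+o(1)$, where $\theta_k=a_1(1+\ell_k)/c$;*

*(b) $K\preceq(E_++o_P(1))I+\frac Cn\sum_kh_kh_k^\top$;*

*(c) for fixed $z,z'$ and $h,h'\in\{h_k\}$, the quantities $g_i$ and $\Gamma_i$ are deterministic and independent of $i$, up to $o(1)$.*

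*Let $r$ be the number of $k$ with $\omega_k:=\omega(\ell_k)>0$. Then the $r$ largest eigenvalues satisfy Assumption 2 with $\xi_k=\Theta(1/\theta_k)$, and*
$$U_i\approx\big(\sqrt{\omega_k}\,h_{k,i}+\sqrt{1-\omega_k}\,Z_{i,k}\big)_{k\le r}.$$

*Proof.* By (c) and (8), $g_i=g(z)+o(1)$. Take $h=h_k$ and put $u=m-h_k/(1/g-\theta_k)$. By (10) and (a), $(1/g-\mathcal K)u=o(1)$. Since $\mathcal K$ is symmetric and $\Im(1/g)\ne0$, pairing with $u$ gives $\langle u,u\rangle\to0$. Then $\mathcal Ku=o(1)$ by (1), so $u=o(1)$. With Lemma 1, this gives
$$m=\frac{h_k}{1/g(z)-\theta_k}+o(1),\qquad\frac1nh_k^\top G(z)h_k=\frac1{1/g(z)-\theta_k}+o(1).\tag{17}$$

Thus the spectral measure $\sigma_k$ of $K$ at the vector $h_k/\sqrt n$ converges in probability. On $(E_+,\infty)$, the last function in (17) has a pole only when $1/\theta_k<g_*$, that is, when $k\le r$. The pole is $\xi_k$ and its residue is $\omega_k$. So the limit of $\sigma_k$ on $(E_+,\infty)$ is $\omega_k\delta_{\xi_k}$ for $k\le r$, and zero otherwise. In particular there is an eigenvalue near each $\xi_k$.

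Fix a small $\epsilon>0$. By (b), with probability tending to $1$, every unit vector $a$ with $a^\top Ka\ge E_++\epsilon$ satisfies $\frac1n\sum_k(h_k^\top a)^2\ge\epsilon/2C$. Hence every eigenvalue above $E_++\epsilon$ lies within $o_P(1)$ of some $\xi_k$. If two were near $\xi_k$, the span of their eigenvectors would contain a unit vector orthogonal to $h_k$. It would violate this bound, since the other $\sigma_l$ have vanishing mass near $\xi_k$. Assumption 2 follows.

Multiply the first identity in (17) by $\mathrm i\eta/\sqrt{\omega_k}$ at $z=\xi_k+\mathrm i\eta$, and let $\eta\to0$ slowly. This gives $M_i=(\sqrt{\omega_k}\,h_{k,i})_k+o(1)$. By (a) and symmetry, $\langle h_k,h_l\rangle\to0$ for $k\ne l$. By (c), the Remark and the normalization in (3), $\Sigma_i=\operatorname{diag}(1-\omega_k)+o(1)$. ∎

### C. Signal Plus Log-Concave Noise

Consider the model of [1] in singular value form:
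$$X=\sum_{k\le\bar r}\sqrt{n\ell_k}\,u_kv_k^\top+W,\qquad K=X^\top X/p .$$
The families $(u_k)$ and $(v_k)$ are deterministic and orthonormal, $\ell_1>\dots>\ell_{\bar r}>0$ are fixed, and $\|v_k\|_\infty\le C/\sqrt n$. The last condition holds for classes of comparable size. Let the columns $w_i$ of $W$ be i.i.d., centered and log-concave with identity covariance. Their coordinates may be dependent.

**Theorem 3.** *Let $\hat v_k$ be the $k$-th dominant eigenvector, with $v_k^\top\hat v_k\ge0$, and let $\zeta_k=\frac{\ell_k^2-c}{\ell_k(\ell_k+1)}$. Jointly over all $k$ with $\ell_k>\sqrt c$,*
$$\sqrt n\,[\hat v_k-\sqrt{\zeta_k}\,v_k]_i\approx\sqrt{\zeta_k/\ell_k}\;u_k^\top w_i+\frac{\sqrt c}{\ell_k}\,Z_{i,k}.$$
*Hence the Gaussian limit of [1, Thm. 2] holds for $\hat v_k$ if and only if $u_k^\top w_1$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Apply Lemma 5 to $K-I$, with $a_1=\nu=1$ and $h_k=X^\top u_k/\sqrt{1+\ell_k}$. Here $\pi_{1,1}$ is the Marčenko–Pastur law shifted by $-1$, and the convergence of the spectral distribution is proved in [22].

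Condition (a) follows from $\sum_j\mathbb E[x_jx_j^\top]u_k=n(1+\ell_k)u_k$. For (b), note that
$$pK\preceq W^\top W+\sum_k(1+\ell_k)h_kh_k^\top,$$
and that $\|W\|^2/p\to(1+c^{-1/2})^2$ in probability [21, Cor. 1.8]. For (c), the quadratic forms in (16) equal the normalized traces of their matrices up to $o(1)$. These do not depend on $i$ up to $o(1)$, since (5) gives $[G^iX^\top a]_j=[GX^\top a]_j+O(n^{-1/2})$ for unit $a$ and $j\ne i$.

We have $\omega_k=1-c/\ell_k^2$ and $\zeta_k=\omega_k\ell_k/(1+\ell_k)$, which gives the formula. By (4), extended to linear functions, $v_k^\top\hat v_k\to\sqrt{\zeta_k}$ under the sign convention of Lemma 5. The two conventions therefore agree with probability tending to $1$. The last claim follows by taking characteristic functions. ∎

For example, the Gaussian limit fails when $w_i$ is uniform on a cube and $u_k=e_1$, although $v_k$ is delocalized. A related splitting into a projection and a Gaussian part appears for the scores of empirical risk minimizers in [23].

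### D. Sparsified and Quantized Kernels

Let $x_i\sim\mathcal N(y_i\mu,I_p)$ with $y_i=\pm1$ and $\|\mu\|^2=\ell$ fixed. Define
$$K[f]_{ij}=\mathbf 1_{i\ne j}\,f(x_i^\top x_j/\sqrt p)/\sqrt p .$$
Let $f$ be odd, and the sum of a linear function and a bounded measurable function. This includes the sign function, hard thresholding and symmetric quantizers. Put $a_1=\mathbb E[Zf(Z)]$ and $\nu=\mathbb Ef(Z)^2$.

**Theorem 4.** *Suppose that $a_1>0$ and $\omega=\omega(\ell)>0$, and put $\zeta=\omega\ell/(1+\ell)$. The top eigenvector of $K[f]$, with $y^\top\hat v\ge0$, satisfies*
$$\sqrt n\,\hat v_i\approx\sqrt\zeta\,\mu^\top x_i/\ell+\sqrt{1-\omega}\,Z_i\ \sim\ \mathcal N(\sqrt\zeta\,y_i,1-\zeta).$$
*The proportion of misclassified samples converges in probability to $\mathbb P\big(Z>\sqrt{\zeta/(1-\zeta)}\big)$.*

The threshold, the alignment and the error formula appear in [9]. What is added here is the joint law of the entries. We use two published results.

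- **Null spectrum** ([7] and [8, Thm. 1.1, Cor. 1.5]). Let $\mu=0$, and let $f$ be odd and $C^1$ with $|f'(t)|\le Ce^{C|t|}$ and $a_1>0$. Almost surely, the spectral distribution of $K[f]$ tends to $\pi_{a_1,\nu}$ and its largest eigenvalue tends to $E_+$.
- **Gaussian Hölder inequality** [24, Thm. 1]. Let $\gamma$ be a Gaussian vector whose covariance matrix is $\preceq q$ times its diagonal. Then $\mathbb E\prod_jH_j(\gamma_j)\le\prod_j\|H_j(\gamma_j)\|_{L^q}$ for measurable $H_j\ge0$.

Write $\|\cdot\|_{\rm sg}$ for the sub-Gaussian norm.

**Lemma 6.** *Let all $y_i=1$ and $\ell\ge0$. If $f_0$ is bounded and $\mathbb Ef_0(Z)=0$, then $K[f_0]$ satisfies Assumption 1 and $\limsup\mathbb E\|K[f_0]\|\le C\|f_0(Z)\|_{\rm sg}$, where $C$ depends only on $c$ and $\ell$.*

*Proof.* Put $N=\|f_0(Z)\|_{\rm sg}$. Fix any $J\subset[n]$ and $i\notin J$, and condition on $x_J$. The variables $\gamma_j=x_i^\top x_j/\sqrt p$, $j\in J$, are jointly Gaussian, with means $\beta_j=\mu^\top x_j/\sqrt p$ and standard deviations $\sigma_j=\|x_j\|/\sqrt p$. Let $\epsilon_j=|\beta_j|+|\sigma_j-1|$. By Gaussian concentration, outside an event of exponentially small probability, their covariance is $\preceq CI$, $\max_j\epsilon_j\le\frac1{10}$ and $\sum_j\epsilon_j^2\le C$.

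The density of $\gamma_j$ with respect to $\mathcal N(0,1)$ is then within $C\epsilon_j$ of $1$ in $L^2(\mathcal N(0,1))$. By Cauchy–Schwarz, $|\mathbb E_if_0(\gamma_j)|\le CN\epsilon_j$ and $\|f_0(\gamma_j)\|_{\rm sg}\le CN$. Apply the Gaussian Hölder inequality to $H_j=\exp\big(ta_j(f_0-\mathbb E_if_0(\gamma_j))\big)$. It shows that $\|\sum_ja_jf_0(\gamma_j)\|_{\rm sg}\le CN$ for every unit vector $a$. On the exceptional event, use the bound $\sqrt n\|f_0\|_\infty$. Taking $J=[n]\setminus\{i\}$ proves Assumption 1.

Given $x_J$, the rows of the block $J^c\times J$ are independent. The sub-Gaussian bound and a $\frac12$-net of the sphere bound its expected norm by $CN+o(1)$. Finally, $K[f_0]$ is four times the average over all $J$ of these blocks, padded with zeros. ∎

*Proof of Theorem 4.* Since $f$ is odd, replacing $x_i$ by $y_ix_i$ conjugates $K[f]$ by $\operatorname{diag}(y)$. So we may take all $y_i=1$. Assumption 1 follows from Lemma 6 and Theorem 2. Let $u=\mu/\sqrt\ell$, $s_i=u^\top x_i$ and $h=s/\sqrt{1+\ell}$. We check the conditions of Lemma 5.

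*(a)* Given $x_i$, write $x_i^\top x_j/\sqrt p=\beta+\sigma\gamma$ with $\gamma$ standard Gaussian, $\beta=s_i\sqrt{\ell/p}$ and $\sigma=\|x_i\|/\sqrt p$. Then $\mathbb E[s_j\mid x_i,\gamma]=\sqrt\ell+s_i\gamma/\|x_i\|$, and
$$\mathbb E_j[f(\beta+\sigma\gamma)s_j]=\sqrt\ell\,\mathbb E_jf(\beta+\sigma\gamma)+\frac{s_i}{\sigma\sqrt p}\,\mathbb E_j[\gamma f(\beta+\sigma\gamma)].$$
Both expectations on the right are smooth in $(\beta,\sigma)$. The first vanishes at $\beta=0$ and has $\beta$-derivative $a_1$ at $(0,1)$. The second equals $a_1$ there. The expression is thus $s_i(a_1(1+\ell)+o_P(1))/\sqrt p$. Since $\mathcal Kh=O(1)$, (a) follows.

*(b) and the spectral distribution.* First let $f$ be $C^2$ with $f'$ and $f''$ bounded. Let $K^0$ denote kernels built on $w_i=x_i-\mu$, and let $s^0_i=u^\top w_i$. Then $x_i^\top x_j=w_i^\top w_j+\Delta_{ij}$ with $\Delta=ss^\top-s^0s^{0\top}$. By Taylor's formula, up to a matrix of Frobenius norm $O(n^{-1/2})$,
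$$K[f]=K^0[f]+\frac{a_1}p\Delta+\frac1{\sqrt p}\,\Delta\odot K^0[f'-a_1],$$
where $\odot$ is the entrywise product. Since $\mathbb Ef'(Z)=a_1$, Lemma 6 applies to $f'-a_1$. The last term thus has norm at most
$$p^{-1/2}\big(\|s\|_\infty^2+\|s^0\|_\infty^2\big)\|K^0[f'-a_1]\|=o_P(1).$$
As $\Delta\preceq ss^\top$ has rank at most two, both claims follow from the null spectrum.

For general $f$, let $f_\epsilon(t)=\mathbb Ef(t+\epsilon Z)$, which is odd with bounded first and second derivatives. The differences $f-f_\epsilon$ are odd, uniformly bounded, and tend to $0$ almost everywhere. By Lemma 6, $\limsup_n\mathbb E\|K[f]-K[f_\epsilon]\|\to0$ as $\epsilon\to0$. The claims pass to the limit, because $\pi_{a_1,\nu}$ and $E_+$ are continuous in $(a_1,\nu)$.

*(c)* By exchangeability and invariance under orthogonal maps of $\mathbb R^p$ fixing $\mu$, both $g_i$ and $\Gamma_i$ are functions of $(s_i,\|x_i-s_iu\|)$, the same for all $i$. Resample these two numbers independently, keeping the direction of $x_i-s_iu$. The resulting $x_i^*$ has the law of $x_i$, and $\|x_i-x_i^*\|=O(1)$.

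The variables $x_i^\top x_j/\sqrt p$ and $x_i^{*\top}x_j/\sqrt p$ differ by $o(1)$, and each converges to $\mathcal N(0,1)$ in total variation. Approximating the bounded part of $f$ by uniformly continuous functions gives $\mathbb E\|b_i-b_i^*\|^2\to0$. For any $L>0$, splitting according to whether $|\psi_j|\le L$ gives
$$\sum_j\mathbb E\big|\psi_j[G^i(b_i-b_i^*)]_j\big|^2\le CL^2\,\mathbb E\|b_i-b_i^*\|^2+C/L^2,$$
so this sum also tends to $0$. By the definition of $g_i$ and by (11), $g_i$ and $\Gamma_i$ differ by $o(1)$ from independent copies of themselves. This proves (c).

Lemma 5 now gives the law of the entries, with the sign convention handled as in Theorem 3. The limit law is continuous, so (4) gives the error rate. ∎

## V. Conclusion

For kernel matrices of independent samples satisfying a moment bound on the rows, the entries of informative spiked eigenvectors are asymptotically independent and Gaussian given their own sample. For spikes, the Gaussian fluctuations found in [1] persist under masking and under odd quantization of Gaussian data. Under isotropic log-concave noise, they persist exactly when one projection of the noise is asymptotically Gaussian. Eigenvectors that do not separate from the bulk remain open at this level of generality. So do kernels such as nearest-neighbor graphs, whose entries depend on more than two samples.
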